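# Sharp Worst-case Runtimes of Typical Decomposition Approaches in a Basic MOEA/D on mLOTZ and mCOCZ

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (IJCAI 2021) bounded the time that a basic MOEA/D needs to solve one subproblem of the $m$-objective benchmarks mLOTZ and mCOCZ on $n$ bits. For the Tchebycheff (TCH) approach, their upper and lower bounds differ by a factor exponential in $m$. This paper closes the gap in their setting: one-bit mutation, neighbor size one, positive weights and the ideal reference point. For mLOTZ, we give the exact expected runtime for every weight vector. If $m$ divides $n$, the worst case is $\Theta(2^mn^2/m^2)$. For mCOCZ with $m\ge4$, the worst case is $(2+o(1))\,\zeta(m/2)\,(n/m+1)^{m/2}$, uniformly in $m$, where $\zeta$ is the Riemann zeta function. Both orders persist under bit-wise mutation (on mCOCZ for $m\le n/2$). With one-bit mutation, almost every weight vector gives a polynomial TCH runtime. Penalty-based boundary intersection (PBI) behaves differently. If $m\ge4$ and the components of the benchmark have at least four bits, then for every positive penalty parameter an open set of weight vectors has infinite expected runtime. We also remove a factor of up to $\log m$ from the weighted sum bound on mLOTZ.

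## 1 Introduction

The MOEA/D framework [Zhang and Li, 2007] replaces a multi-objective problem by scalar subproblems, one for each weight vector. The usual decomposition approaches are weighted sum (WS), Tchebycheff (TCH) and penalty-based boundary intersection (PBI). The framework is widely used for many-objective optimization problems (MaOPs), so it matters how the cost of a subproblem grows with the number $m$ of objectives.

Runtime analysis of MOEA/D began with Li et al. [2016]. Recent studies treat the passage from subproblem optima to the Pareto front [Doerr et al., 2024], WS decomposition [Zhang et al., 2026], the exchange of solutions [Doerr et al., 2026] and approximation guarantees [Tu et al., 2026]. These four studies concern two objectives. Do et al. [2023] allow more objectives, for a WS variant tailored to minimum weight bases.

The closest work is by Huang et al. [2021], who compared the three approaches on mLOTZ and mCOCZ [Laumanns et al., 2004] for variable $m$. They observed that TCH creates plateaus and concluded that some TCH and PBI subproblems take exponential time. However, the lower bounds in their theorems are all polynomial, and their argument that PBI can fail concerns large penalty parameters $\theta$. A journal version [Huang et al., 2025] draws the same qualitative conclusions and examines bit-wise mutation experimentally. We did not have its full text, so the bounds quoted here are those of the conference paper.

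This paper determines the worst case over all weight vectors. The table shows the results for one-bit mutation, with $m\ge4$ and $m\mid n$. The PBI row also requires components of at least four bits.

| | Huang et al. [2021] | This paper |
|---|---|---|
| WS, mLOTZ | $\Omega(\max\{\frac{n^2}{m},n\log n\})$, $O(\frac{n^2\log m}{m})$ | $O(\frac{n^2}{m}+n\log m)$ |
| TCH, mLOTZ | $\Omega(\frac{n^2}{m})$, $O(n^2m^{m/2-2})$ | exactly $\frac{n^2}{2m}\sum_{r=1}^m\frac{2^r-1}{r}$ |
| TCH, mCOCZ | $\Omega(n\log n)$, $O(\frac{n^{m/2+1}}{m})$ | $(2+o(1))\zeta(\frac m2)(\frac nm+1)^{m/2}$ |
| PBI, both | polynomial lower bounds; failure argued for large $\theta$ | infinite for every $\theta>0$ |

For instance, with four objectives the worst TCH subproblem of mCOCZ takes $(1+o(1))\pi^2n^2/48$ generations, where the earlier bounds were $\Omega(n\log n)$ and $O(n^3)$. We also show that the exponential cost of TCH arises only from exact ties between weighted objective values. Finally, we carry the TCH orders over to bit-wise mutation.

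Several ingredients come from earlier work. Precise hitting times on needle-shaped plateaus are due to Garnier et al. [1999] and Doerr and Kelley [2023]. For the uniform weight vector and $m\mid n$, the TCH subproblem of mLOTZ turns out to be the BlockLeadingOnes function of the latter paper, up to relabeling and complementing bits. Our contribution on mLOTZ is the formula for all weight vectors and the identification of the worst one. The argument that undetermined bits stay uniform is standard for LeadingOnes [Böttcher et al., 2010]. Antipov and Doerr [2021] related the time spent on a plateau to its size. The Markov chain identities we use can be found in [Aldous and Fill, 2002].

## 2 Preliminaries

### 2.1 Analyzed Problems

Let $m$ be even and $k=m/2$. Both problems maximize $m$ objectives $f_1,\dots,f_m$ over $\{0,1\}^n$.

**Definition 1** (mLOTZ). The string consists of $k$ components of length $\ell=2n/m$. The objectives $f_{2j-1}$ and $f_{2j}$ count the leading 1-bits and the trailing 0-bits of component $j$.

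**Definition 2** (mCOCZ). The string consists of a cooperative part of length $n/2$ and $k$ components of length $\ell=n/m$. Let $c$ be the number of 0-bits in the cooperative part and $u_j$ the number of 1-bits in component $j$. Then
$$f_{2j-1}=\tfrac n2-c+u_j,\qquad f_{2j}=\tfrac n2-c+\ell-u_j .$$

In both cases $\ell$ is a positive integer. The reference point is $z_i^*=\max_xf_i(x)$, and we call $y_i=z_i^*-f_i(x)$ the *deficit* of objective $i$. For mCOCZ, $(y_{2j-1},y_{2j})=(c+\ell-u_j,\,c+u_j)$.

### 2.2 Decomposition Approaches

A weight vector $\lambda$ has positive entries with sum one. It defines the subproblems
$$\max\ g^{ws}=\sum_i\lambda_if_i,\qquad \min\ g^{tch}=\max_i\lambda_iy_i,\qquad \min\ g^{pbi}=d_1+\theta d_2,$$
where
$$d_1=\frac{\langle y,\lambda\rangle}{\|\lambda\|},\qquad d_2=\Big\|y-d_1\frac{\lambda}{\|\lambda\|}\Big\|.$$
Thus $d_2$ is the distance from $y$ to the line spanned by $\lambda$, as is customary. The formula printed in [Huang et al., 2021] has $d_2=\|y-d_1\lambda\|$. We call this the *unnormalized* version and cover it for $\theta<1$.

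### 2.3 Analyzed Algorithm

As in [Huang et al., 2021], the neighbor size is one. The subproblems then evolve independently, and the external archive has no effect on the search.

**Algorithm 1** (for one subproblem $g$)

1. Choose $x\in\{0,1\}^n$ uniformly at random.
2. In each generation, create $x'$ by flipping one uniformly chosen bit of $x$. Replace $x$ by $x'$ if $g(x')$ is at least as good as $g(x)$.

The runtime $\tau_\lambda$ is the number of generations until $x$ is optimal for $g$. We write $\tau'_\lambda$ for the runtime under bit-wise mutation, which flips every bit independently with probability $1/n$. Asymptotic statements refer to $n\to\infty$ and hold uniformly in $m$ unless $m$ is said to be fixed.

For one-bit mutation we work in continuous time. Each bit has an independent Poisson clock of rate 1, and its flip is proposed when the clock rings. By Wald's identity, the expected number of generations is $n$ times the expected continuous time.

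## 3 Runtime Analysis

We write $H_\ell^{(r)}=\sum_{i=1}^\ell i^{-r}$ and $H_\ell=H_\ell^{(1)}$.

### 3.1 Analysis on WS

**Theorem 1.** *For mLOTZ with WS and every $\lambda$,*
$$E[\tau_\lambda]\le n(4\ell\ln2+2\ln k)=O(n^2/m+n\log m).$$

*Proof.* Since $g^{ws}$ is a sum over components, the components evolve independently in continuous time.

Suppose that a component is not of the form $1^a0^{\ell-a}$. Then no accepted flip decreases either of its objectives, and flipping its leftmost 0-bit increases one of them. After at most $\ell$ such increases the component has this form, and it keeps the form from then on. If its two weights are equal, it is now optimal. Otherwise it moves monotonically to $1^\ell$ or $0^\ell$, in at most $\ell$ steps of rate 1.

The finishing time of each component is therefore dominated by a sum $\Gamma$ of $2\ell$ independent exponential variables of mean 1. Since $E[e^{\Gamma/2}]=4^\ell$, Jensen's inequality bounds the expected maximum over the $k$ components by $2\ln(k4^\ell)$. □

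For $\ell\ge2$, this matches the lower bound $\Omega(\max\{n^2/m,n\log n\})$ in Theorem 1 of [Huang et al., 2021].

### 3.2 Analysis on TCH

Write $g=g^{tch}$ and $v^*=\min g$. Define
$$V=\{\lambda_id:\ 1\le i\le m,\ d\in\{1,\dots,\ell\},\ \lambda_id>v^*\},$$
and for $v\in V$ let
$$I(v)=\{i:\ v/\lambda_i\in\{1,\dots,\ell\}\}.$$
We call $\lambda$ *tie-free* if the $m\ell$ numbers $\lambda_id$ are distinct, in which case $|I(v)|=1$ for all $v\in V$. All weight vectors outside finitely many hyperplanes are tie-free.

Let $B(v)=\{x:g(x)\le v\}$ and $A(v)=\{x:g(x)<v\}$. For mCOCZ, both sets are restricted to strings with $c=0$, which include all optima. On the strings considered, every deficit lies in $\{0,\dots,\ell\}$ and every non-optimal value of $g$ lies in $V$. Both sets are nonempty. Passing from $B(v)$ to $A(v)$ lowers the upper limit on $y_i$ by one for each $i\in I(v)$ and changes nothing else.

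We reduce the plateaus of both problems to the following process.

**Lemma 1.** *Consider $t$ independent continuous-time chains with states "good" and "bad". Chain $j$ becomes good at rate $\beta_j>0$ and bad at rate $\alpha>0$. Let $\sigma$ be the first time at which all chains are good. From the stationary distribution,*
$$E[\sigma]=\sum_{\emptyset\ne J\subseteq\{1,\dots,t\}}\frac{\prod_{j\in J}\alpha/\beta_j}{\sum_{j\in J}(\alpha+\beta_j)}.$$
*From the all-bad state, $E[\sigma]$ is larger by at most $\sum_j1/(\alpha+\beta_j)$.*

*Proof.* Let $a$ be the all-good state, $b$ the all-bad state, $\pi$ the stationary distribution and $\gamma_j=\alpha+\beta_j$. The transition probabilities satisfy
$$\frac{P_s(a,a)}{\pi(a)}=\prod_j\Big(1+\frac{\alpha}{\beta_j}e^{-\gamma_js}\Big),\qquad \frac{P_s(b,a)}{\pi(a)}=\prod_j(1-e^{-\gamma_js}).$$
We use the identity $\pi(a)E_x[\sigma]=\int_0^\infty(P_s(a,a)-P_s(x,a))\,ds$, valid for every finite irreducible chain [Aldous and Fill, 2002, Chapter 2]. Averaging over $x\sim\pi$ and expanding the first product gives the formula. For $x=b$, the additional term is $\int_0^\infty\big(1-\prod_j(1-e^{-\gamma_js})\big)ds\le\sum_j1/\gamma_j$. □

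#### mLOTZ

Define $\varphi(t)=\sum_{r=1}^t\binom tr/r$ and $\varphi(0)=0$. Pascal's rule gives $\varphi(t)-\varphi(t-1)=(2^t-1)/t$, which increases with $t$. Hence
$$\varphi(t)=\sum_{r=1}^t\frac{2^r-1}{r}=(1+O(1/t))\frac{2^{t+1}}{t},$$
and $\varphi(t)/t$ is increasing.

**Lemma 2.** *For mLOTZ with TCH and every $\lambda$,*
$$E[\tau_\lambda]=\frac n2\sum_{v\in V}\varphi(|I(v)|).$$

*Proof.* An upper limit on $y_{2j-1}$ prescribes a prefix of 1-bits in component $j$, and an upper limit on $y_{2j}$ prescribes a suffix of 0-bits. So $B(v)$ is a subcube, and $A(v)$ prescribes one further bit for each $i\in I(v)$. We call these the *target bits*. As $A(v)$ is nonempty, its prefixes and suffixes do not overlap. The target bits are thus distinct and are free in $B(v)$.

We claim that $x$ is uniform on $B(v)$ when it first lies in $B(v)$. This holds for the largest $v\in V$, where $B(v)=\{0,1\}^n$. Assume that it holds for $v$. Until $x$ enters $A(v)$ we have $g(x)=v$, so an offspring is accepted exactly when no bit prescribed by $B(v)$ is flipped. Neither the acceptance decisions nor the time of entering $A(v)$ depend on the values of the free non-target bits. These bits are therefore still uniform and independent at that time. Since $A(v)=B(v')$ for the next smaller $v'\in V$, the claim follows by induction.

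Between entering $B(v)$ and entering $A(v)$, the target bits are stationary chains as in Lemma 1, with $\alpha=\beta_j=1$. The expected duration is $\varphi(|I(v)|)/2$. For the smallest $v\in V$, the set $A(v)$ consists of the optima. Summing over $v$ and multiplying by $n$ proves the lemma. □

**Theorem 2.** *Consider mLOTZ with TCH. If $|I(v)|\le t$ for all $v\in V$, then $E[\tau_\lambda]\le n^2\varphi(t)/(2t)$. In particular, $E[\tau_\lambda]\le n^2/2$ for tie-free $\lambda$. If $m\mid n$, then*
$$\max_\lambda E[\tau_\lambda]=\frac{n^2\varphi(m)}{2m}=(1+O(1/m))\frac{2^mn^2}{m^2},$$
*and the uniform weight vector attains the maximum.*

*Proof.* Each bit is a target bit for at most one $v$, so $\sum_v|I(v)|\le n$. The upper bound follows from Lemma 2 and the monotonicity of $\varphi(t)/t$. It always applies with $t=m$.

If $m\mid n$, then $\ell$ is even. The uniform vector has $v^*=\ell/(2m)$ and $V=\{d/m:\ell/2<d\le\ell\}$. This set has $n/m$ elements, each with $|I(v)|=m$, so equality holds. □

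#### mCOCZ

Put $L=(\ell+1)^k=(n/m+1)^{m/2}$. Since $n=2k\ell$ and $L\ge\binom kr\ell^r$ for every $r$,
$$L=\Omega(n^2)\ \text{ for }k\ge2,\qquad L=\Omega(n^3)\ \text{ for }k\ge3.\tag{1}$$
Let $S(v)$ be the set of components that have an objective in $I(v)$.

**Lemma 3.** *For mCOCZ with TCH, let $1\le t\le k$ and suppose that $|S(v)|\le t$ for all $v\in V$. Then*
$$E[\tau_\lambda]\le nH_{n/2}+nk+\frac{n}{\ell+1}\cdot\frac kt\sum_{r=1}^t\binom tr\frac{\ell^rH_\ell^{(r)}}{r}.$$

*Proof.* A flip in the cooperative part moves all deficits by one in the same direction. It is accepted exactly when it decreases $c$. Hence $c$ reaches 0 in expected time at most $H_{n/2}$ and stays there.

Now fix $v\in V$ and suppose that $c=0$ and $g(x)=v$. The set $B(v)$ confines each $u_j$ to an interval $[a_j,b_j]$. Until $A(v)$ is reached, the $u_j$ are independent birth-death chains on these intervals, with upward rate $\ell-u_j$ and downward rate $u_j$ for moves within the interval. For each $j\in S(v)$, the set $A(v)$ removes one or both end points and leaves a nonempty interval. Call component $j$ good if $u_j$ lies in this remaining interval, and bad otherwise.

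Give a removed upper end point the label $b_j$, and a removed lower end point the label $\ell-a_j$. The label is at least 1, and it is the rate at which the component becomes good from that end point. Let $\beta_j(v)$ be the smallest of the (one or two) labels of component $j$.

A bad component becomes good at rate at least $\beta_j(v)$, and a good one becomes bad at rate at most $\ell$. We can therefore couple each $j\in S(v)$, independently, with a two-state chain that has exactly these rates, starts bad, and is good only when the component is good. Indeed, when both are bad, the chain becomes good only together with the component. When both are good, it becomes bad whenever the component does, and also alone at the remaining rate.

By Lemma 1, from any point of $B(v)$ the expected time to reach $A(v)$ is at most
$$\frac{|S(v)|}{\ell+1}+\sum_{\emptyset\neq J\subseteq S(v)}\frac{1}{|J|(\ell+1)}\prod_{j\in J}\frac{\ell}{\beta_j(v)}.\tag{2}$$

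We next sum over $v$. As $v$ decreases, the intervals of component $j$ are nested, and all contain some integer $u^*$. The removed upper end points have distinct labels in $\{u^*+1,\dots,\ell\}$. The removed lower end points have distinct labels in $\{\ell-u^*+1,\dots,\ell\}$. Hence $j\in S(v)$ for at most $\ell$ values of $v$, and for every $r\ge1$,
$$\sum_{v:\,j\in S(v)}\beta_j(v)^{-r}\le\sum_{i=u^*+1}^{\ell}i^{-r}+\sum_{i=1}^{u^*}i^{-r}=H_\ell^{(r)}.\tag{3}$$

The first terms of (2) thus sum to at most $k$. For $|J|=r$, the AM-GM inequality bounds the product in (2) by $\frac1r\sum_{j\in J}(\ell/\beta_j(v))^r$. Each $j\in S(v)$ lies in at most $\binom{t-1}{r-1}=\frac rt\binom tr$ such sets $J$. By (3),
$$\sum_{v\in V}\ \sum_{J\subseteq S(v),\,|J|=r}\ \prod_{j\in J}\frac{\ell}{\beta_j(v)}\le\frac kt\binom tr\ell^rH_\ell^{(r)}.$$
Dividing by $r(\ell+1)$, summing over $r$ and converting to generations gives the bound. □

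For the lower bound, let $\lambda^\circ$ be the weight vector proportional to $(1,\ell+1,\dots,1,\ell+1)$.

**Lemma 4.** *For mCOCZ with TCH, $E[\tau_{\lambda^\circ}]\ge2(1-2^{-n/2})(L-1)$. If $k\ge2$ is fixed, then $E[\tau_{\lambda^\circ}]\ge(2-o(1))\zeta(k)L$.*

*Proof.* Let $u_{\max}=\max_ju_j$. Up to a common factor, $g$ equals $(\ell+1)(c+u_{\max})$ if $c+u_{\max}\ge1$, and $\ell$ otherwise. So $g$ is a strictly increasing function of $c+u_{\max}$. Whatever the value of $c$, a flip in a component is accepted exactly when it does not increase $u_{\max}$. On its way to 0, the variable $u_{\max}$ takes every value below its initial one.

While $u_{\max}=b\ge1$, the vector $u$ is a product of birth-death chains on $\{0,\dots,b\}$. Let $Q$ be its generator. Its stationary distribution is $\pi(u)\propto\prod_j\binom{\ell}{u_j}$. Let $h(u)$ be the expected time to reach $A=\{0,\dots,b-1\}^k$. We have $h=0$ on $A$, $Qh=-1$ outside $A$, and $\sum_u\pi(u)(Qh)(u)=0$. Therefore
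$$\sum_{u\in A}\pi(u)\sum_{u'\notin A}Q(u,u')h(u')=1-\pi(A).\tag{4}$$

For $b=1$, we have $A=\{0\}$ and $\pi(A)=1/L$. The state 0 is left at rate $k\ell$, and $h$ takes the same value at its $k$ neighbors. By (4), this value is $(L-1)/(k\ell)$. Unless $u$ starts at 0, which has probability $2^{-n/2}$, it passes through one of these neighbors. Multiplying by $n=2k\ell$ gives the first bound.

Now fix $k\ge2$ and $b\ge1$, and let $\ell\to\infty$. The total jump rate is at most $k\ell$, so (4) gives
$$\max h\ge\frac{1/\pi(A)-1}{k\ell}=(1-o(1))\frac{(\ell/b)^k}{k\ell}.$$
Two copies of a birth-death chain can be coupled so that they keep their order. Hence $h$ is largest at $(b,\dots,b)$.

With probability $1-o(1)$, the initial value of $u_{\max}$ is at least $b$. Once $u_{\max}=b$, the total downward rate is at most $kb$, while each coordinate below $b$ rises at rate at least $\ell-b$. So with probability $1-o(1)$, the state $(b,\dots,b)$ is reached before any downward move. The expected number of generations with $u_{\max}=b$ is therefore at least $(2-o(1))(\ell/b)^k$. Sum this over $b\le b_0$, and then let $b_0\to\infty$. □

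Lemmas 3 and 4 agree in the leading constant.

**Theorem 3.** *Consider mCOCZ with TCH. For tie-free $\lambda$, $E[\tau_\lambda]=O(mn\log n)$. For $4\le m\le n$,*
$$\sup_\lambda E[\tau_\lambda]=(2+o(1))\,\zeta(m/2)\,(n/m+1)^{m/2},$$
*and $\lambda^\circ$ attains this value asymptotically.*

*Proof.* The first statement is Lemma 3 with $t=1$.

For the second, use Lemma 3 with $t=k$. Its first two terms and the summand $r=1$ total $O(nk\log n)$, which is $o(L)$ by (1). Let $R$ be binomial with parameters $k$ and $\ell/(\ell+1)$, and let $\mu=E[R]\ge k/2$. Since $n/(\ell+1)=2\mu$, the summands with $r\ge2$ total at most
$$2L\cdot E\Big[\frac{\mu}{R}\,\zeta(R);\ R\ge2\Big].$$

By passing to subsequences, it suffices to treat two cases.

- If $k$ is fixed, then $\ell\to\infty$, $\Pr[R=k]\to1$ and $\mu\to k$. The expectation tends to $\zeta(k)$. The second bound of Lemma 4 matches this.
- If $k\to\infty$, the integrand tends to 1 in probability. It is at most $2\zeta(2)$ when $R\ge\mu/2$. The event $R<\mu/2$ has probability at most $e^{-k/16}$ by the Chernoff bound, and on it the integrand is at most $k$. So the expectation tends to $1=\lim\zeta(k)$. The first bound of Lemma 4 matches this. □

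A sufficiently small perturbation of $\lambda$ preserves all strict inequalities between values of $g$. Every optimum of the perturbed subproblem is then optimal for the original one. By Theorems 2 and 3, a small generic perturbation of the weights therefore solves any TCH subproblem of either benchmark in polynomial expected time.

#### Bit-wise mutation

On mCOCZ, bit-wise mutation can increase $c$, and the components are no longer independent. We compare it with one-bit mutation.

**Lemma 5.** *For mCOCZ with TCH, $m\ge4$ and every $\lambda$, $E[\tau'_\lambda]=O(L)$.*

*Proof.* The function $g$ takes at most $mn$ values. When $c>0$, a generation improves $g$ with probability at least $1/(en)$, by flipping a single cooperative 0-bit. So the expected number of generations with $c>0$ is at most $emn^2$, which is $O(L)$ by (1).

For $v\in V$, call a maximal sequence of generations with $c=0$ and $g=v$ a *visit*. From $c>0$, a generation leads to $c=0$ with probability at most $1/n$. After a visit, another visit with the same $v$ thus occurs with probability at most $e/(e+1)$. The expected number of visits for $v$ is at most $e+1$.

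Consider the walk on $B(v)$ that rejects all offspring outside $B(v)$. Let $D(v)$ be its largest expected time to reach $A(v)$. A visit agrees with this walk until the visit ends, so it lasts at most $D(v)$ generations in expectation. It remains to show that $\sum_vD(v)=O(L)$.

For $k=2$, flipping exactly one suitable bit in each bad component reaches $A(v)$. Hence
$$D(v)\le e\prod_{j\in S(v)}\frac{n}{\beta_j(v)}\le e\sum_{j\in S(v)}\frac{n^2}{\beta_j(v)^2}.$$
By (3), the sum over $v$ is $O(n^2)=O(L)$.

For $k\ge3$, project the walk onto $u$. The projection is a reversible chain with the same stationary distribution $\pi$ as for one-bit mutation. Its off-diagonal transition probabilities are at least $1/e$ times those of the one-bit chain, and so is its Dirichlet form $\mathcal E$. We use this twice.

First, the expected time to reach $A(v)$ from $\pi$ equals
$$\max\{2E_\pi[\psi]-\mathcal E(\psi,\psi):\ \psi=0\text{ on }A(v)\},$$
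the maximizer being the vector of expected hitting times. This time is therefore at most $e$ times its one-bit counterpart, which is at most $n$ times (2).

Second, in each one-bit birth-death chain, the drift decreases by at least 2 when $u_j$ increases by 1. The order-preserving coupling thus contracts expected distances at rate 2, so the continuous-time spectral gap is at least 2 [Levin and Peres, 2017, Theorem 13.1]. The bit-wise chain consequently has gap at least $2/(en)$. Its holding probabilities are at least $1/4$, so its eigenvalues are at least $-1/2$. Also $\min\pi\ge2^{-n/2}$. After $O(n^2)$ generations from any start, its distribution is therefore pointwise at most $2\pi$.

Thus $D(v)$ is at most $O(n^2)$ plus $2en$ times (2). We have $|V|\le k\ell=n/2$, and $n$ times the sum of (2) over $v$ is $O(L)$ by the proofs of Lemma 3 and Theorem 3. So $\sum_vD(v)=O(n^3+L)=O(L)$. □

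**Lemma 6.** *For mCOCZ with TCH and $4\le m\le n/2$, $E[\tau'_{\lambda^\circ}]=\Omega(L)$.*

*Proof.* Let $B=\{x:c+u_{\max}\le1\}$ and $N=|B|=L+n/2$, and let $o$ be the unique optimum. The set $B\setminus\{o\}$ splits into the class $C_*$ with $c=1$ and the classes $C_1,\dots,C_k$, where $C_r$ has $c=0$ and exactly $r$ components with $u_j=1$.

Let $x\notin B$, and let $x'$ be obtained from $o$ by flipping one bit in which $x$ and $o$ differ. Then $x'\in B\setminus\{o\}$, and $x'$ is $n-1$ times as likely as $o$ to be the offspring of $x$. Moreover, $o$ is only one of $N\ge n$ equally likely initial points in $B$. So with probability at least $1-1/n$, the first point of the search in $B$ is not $o$.

From there until it hits $o$, the search follows the symmetric kernel $P$ on $B$ that rejects offspring outside $B$. Let $h(x)$ be the expected time to hit $o$, and let $M=\max h$. By symmetry, $h$ is constant on each class, with values $h_*,h_1,\dots,h_k$. We have $(I-P)h=1$ on $B\setminus\{o\}$. Summing $(I-P)h$ and $h\cdot(I-P)h$ over $B$ gives
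$$\sum_xP(o,x)h(x)=N-1,\qquad \sum_{\{x,x'\}}P(x,x')\big(h(x)-h(x')\big)^2=\sum_xh(x).$$
The first identity shows that $M\ge N-1\ge L$. The right side of the second is then at most $NM\le2M^2$.

There are $\frac n2\binom{k-1}{r}\ell^r$ Hamming edges between $C_r$ and $C_{r+1}$, each with transition probability at least $1/(en)$. Therefore
$$\sum_{r=1}^{k-1}|h_{r+1}-h_r|\le2\sqrt e\,M\sum_{r=1}^{k-1}\Big(\binom{k-1}{r}\ell^r\Big)^{-1/2}=O\Big(\frac{M}{\sqrt{(k-1)\ell}}\Big)=o(M).$$
Here we used $\ell\ge2$, the bound $\binom{k-1}{r}\ge k-1$ for $1\le r\le k-2$, and $\ell^{k-1}\ge(k-1)\ell$.

The class $C_*$ is left with probability between $1/(en)$ and $1/n$ per generation, and it is left for $C_1$ with probability at least $1/(2en)$. Hence $h_1/(2e)\le h_*\le en+\max_rh_r$. Since $n=o(M)$ by (1), all $h_r$ equal $(1-o(1))M$, and $h_*=\Omega(M)$. □

**Theorem 4.** *Let Algorithm 1 use TCH and bit-wise mutation, with $n\ge3$. For mLOTZ and every $\lambda$,*
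$$E[\tau_\lambda]\le E[\tau'_\lambda]\le7E[\tau_\lambda].$$
*For mCOCZ and $4\le m\le n/2$,*
$$\sup_\lambda E[\tau'_\lambda]=\Theta\big((n/m+1)^{m/2}\big).$$

*Proof.* The second statement follows from Lemmas 5 and 6.

For the first, note that the uniformity claim in the proof of Lemma 2 holds unchanged. Suppose that $B(v)$ prescribes $q\le n-1$ bits, and let $t=|I(v)|$. An offspring is accepted with probability $(1-1/n)^q\ge1/e$, independently of the flips of the target bits. Doerr and Kelley [2023, Theorem 3.3] show that bit-wise mutation with rate $p$ on $t$ uniformly initialized bits hits a given string after $\sum_{r=1}^t\binom tr/(1-(1-2p)^r)$ steps in expectation. The expected time from entering $B(v)$ to entering $A(v)$ is thus
$$\Big(1-\frac1n\Big)^{-q}\sum_{r=1}^t\binom tr\frac1{1-(1-2/n)^r}.$$
For $r\le n$ we have $(1-e^{-2})r/n\le1-(1-2/n)^r\le2r/n$. So this time lies between $1$ and $2e/(1-e^{-2})<7$ times $n\varphi(t)/2$. □

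### 3.3 Analysis on PBI

We show that every positive penalty creates local optima. The idea is to give all components the same pair of weights, chosen at a point where the best choice for a single component is about to change. The penalty then punishes any component that changes alone.

Let $Y$ be the finite set of deficit pairs $(y_{2j-1},y_{2j})$ that a component can have. For both problems, $Y$ consists of nonnegative integer pairs with sum at least $\ell$, and it contains all such pairs with sum exactly $\ell$. For each $y\in Y$, some string has the pair $y$ in every component.

For $p\in[\frac12,1]$, put $\lambda(p)=\frac1k(p,1-p,\dots,p,1-p)$, and let $w$ be the unit vector in the direction of $(p,1-p)$. For $y\in\mathbb R^2$, define
$$s(y)=w_1y_1+w_2y_2,\qquad r(y)=w_1y_2-w_2y_1,$$
$$G_p(y)=s(y)+\theta\sqrt{r(y)^2+(1-\kappa)s(y)^2}.$$
Here $\kappa=1$ for the customary PBI, and $\kappa=2\|\lambda(p)\|-\|\lambda(p)\|^2\in(0,1]$ for the unnormalized version. In both cases, $d_2^2$ is the squared norm of the deficit vector minus $\kappa d_1^2$.

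**Lemma 7.** *If the components of $x$ have deficit pairs $y^1,\dots,y^k$, then for $\lambda=\lambda(p)$,*
$$\frac{g^{pbi}(x)}{\sqrt k}\ge\frac1k\sum_jG_p(y^j).$$
*Equality holds if all $y^j$ are equal. The inequality is strict unless all $s(y^j)$ are equal.*

*Proof.* Write $s_j=s(y^j)$ and $r_j=r(y^j)$, and let $\bar s$ be the mean of the $s_j$. Then $d_1=\sqrt k\,\bar s$. Since $\|y^j\|^2=s_j^2+r_j^2$,
$$\frac{d_2^2}{k}=\frac1k\sum_j\big(r_j^2+(1-\kappa)s_j^2\big)+\frac\kappa k\sum_j(s_j-\bar s)^2.$$
The claims follow from the concavity of the square root. □

**Lemma 8.** *Assume that either $0<\theta<1$ and $\ell\ge2$, or $\theta\ge1$, $\ell\ge4$ and $\kappa=1$. Then there are $p^*\in(\frac12,1)$ and $y^\circ\in Y$ with $y_1^\circ+y_2^\circ=\ell$ such that:*

1. *$y^\circ$ minimizes $G_{p^*}$ on $Y$, but fails to minimize $G_p$ for some $p$ arbitrarily close to $p^*$;*
2. *at $p^*$, no other point of $Y$ has the same values of $s$ and $|r|$ as $y^\circ$;*
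3. *at $p^*$, $r(y^\circ)\ge0$.*

*Proof.* Suppose that $y^\circ$ is the unique minimizer at $p_0$ and is not a minimizer at $p_1$. Both properties persist under small changes of $p$, and the set of $p$ at which $y^\circ$ is a minimizer is closed. This set therefore has a boundary point $p^*$ strictly between $p_0$ and $p_1$, and $p^*$ satisfies (1). It remains to choose $y^\circ$, $p_0$ and $p_1$.

*Case $\theta<1$.* Take $y^\circ=(0,\ell)$, $p_0=1$ and $p_1=\frac12$. On $Y$ we have $G_1(y)\ge y_1+\theta y_2\ge\theta\ell$, and $G_1(y)=\theta\ell$ holds exactly for $y=y^\circ$. At $p=\frac12$, the point $(1,\ell-1)$ has the same $s$ and a smaller $|r|$, so it is better.

At $p^*$, we have $r(y^\circ)=w_1\ell>0$. The only other point of the plane with the same $s$ and $|r|$ is the mirror image of $y^\circ$ in the line spanned by $w$. Its second coordinate is $\ell(w_2^2-w_1^2)<0$, so it is not in $Y$.

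*Case $\theta\ge1$.* For $p<1$ and $y\in Y$,
$$\ell\le y_1+y_2=(w_1+w_2)\big(s(y)+(2p-1)r(y)\big)\le(w_1+w_2)\,G_p(y).$$
Equality holds throughout exactly for $y=\ell(p,1-p)$. If this point lies in $Y$, it is the unique minimizer. Take $y^\circ=(\lceil\ell/2\rceil,\lfloor\ell/2\rfloor)$, $p_0=\lceil\ell/2\rceil/\ell$ and $p_1=(\ell-1)/\ell$. Then $p_1>p_0$ because $\ell\ge4$.

The sign of $r(y^\circ)$ is that of $p-p_0$, which gives (3). A point with the same $s$ and $|r|$ as $y^\circ$ has the same norm. The only points of $Y$ with this minimal norm are $y^\circ$ and $(y_2^\circ,y_1^\circ)$. If they differ, they have different values of $s$, since $p^*>\frac12$. □

**Theorem 5.** *Let $m\ge4$, $\ell\ge4$ and $\theta>0$. For each of mLOTZ and mCOCZ, there is a nonempty open set of weight vectors for which Algorithm 1 with PBI and one-bit mutation has $E[\tau_\lambda]=\infty$. If $\theta<1$, it suffices that $\ell\ge2$, and the result also holds for the unnormalized version.*

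*Proof.* Take $p^*$ and $y^\circ$ from Lemma 8, and let $x^\circ$ have the pair $y^\circ$ in every component. We show that for $\lambda(p^*)$, every Hamming neighbor of $x^\circ$ is strictly worse.

Since $y_1^\circ+y_2^\circ=\ell$, a flip inside a component changes the pair of that component to some $y'\ne y^\circ$. The other $k-1\ge1$ pairs are unchanged. If $G_{p^*}(y')>G_{p^*}(y^\circ)$, the neighbor is worse by Lemma 7. Otherwise $G_{p^*}(y')=G_{p^*}(y^\circ)$, and property (2) forces $s(y')\neq s(y^\circ)$. The inequality of Lemma 7 is then strict, so the neighbor is again worse.

For mCOCZ, $x^\circ$ has $c=0$, and a flip in the cooperative part adds $(1,1)$ to every pair. This increases $s$. It does not decrease $|r|$, because $r(y^\circ)\ge0$ and $r((1,1))=w_1-w_2>0$. So these neighbors are worse as well.

By continuity, $x^\circ$ remains a strict local optimum for all $\lambda$ near $\lambda(p^*)$. By property (1), this neighborhood contains some $\lambda(p)$ for which a point $y\in Y$ has $G_p(y)<G_p(y^\circ)$. By Lemma 7, a string with the pair $y$ in every component is then strictly better than $x^\circ$.

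All of these finitely many strict inequalities hold on an open set of weight vectors. For such vectors, $x^\circ$ is not optimal and can never be left. It is the initial solution with probability $2^{-n}>0$. □

At $\theta=0$, PBI is equivalent to WS, which has polynomial expected runtime on both benchmarks. Theorem 5 shows that this worst-case guarantee is lost for arbitrarily small positive penalties. Unlike the hard weight vectors of TCH, those of PBI survive small perturbations.

## 4 Conclusions

This paper determined the worst-case cost of a TCH subproblem in a basic MOEA/D with one-bit mutation. For $m\ge4$ and $m\mid n$, it is $\Theta(2^mn^2/m^2)$ on mLOTZ and $\Theta((n/m+1)^{m/2})$ on mCOCZ, with exact leading constants. These costs come from exact ties, and a generic perturbation of the weights makes them polynomial. Bit-wise mutation has the same worst-case orders (on mCOCZ for $m\le n/2$). For PBI with $m\ge4$ and $\ell\ge4$, no positive penalty parameter gives a finite expected runtime for all weight vectors under one-bit mutation.

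Three questions remain open. Our PBI argument shows only that the failure probability is positive, and its true size is unknown. The leading constant for bit-wise mutation on mCOCZ is not determined. Finally, larger neighborhoods and adaptive reference points are not covered.
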